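\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,array,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\interior}{int}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Near-Optimal Regret and Evaluation Complexity on Every Convex Body\\ with Multi-Point Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in which the learner may observe $N$ exact function values over $T$ rounds and may distribute them among the rounds as it likes. For convex losses with values in $[0,1]$ on an arbitrary convex body in $\RB^d$, one evaluation per round on average gives expected regret $\widetilde O(\sqrt{dT})$. Up to logarithms, this is the worst-case rate under full information. For losses that are Lipschitz in the norm defined by the body, we determine the minimax regret for every body, every $T$ and every $N$. Up to logarithmic factors it equals
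\[
V_T+T\min\bigl\{1,\sqrt{d/N}\bigr\},
\]
where $V_T$ is the full-information rate of that body. The upper bound holds with high probability for each fixed comparator against an adaptive adversary. As a consequence, $\widetilde O(d/\varepsilon^2)$ values suffice to minimize a bounded convex function on any convex body to accuracy $\varepsilon$, whereas the classical general bounds are quadratic in $d$. The same count suffices for stochastic objectives, and for these it is optimal on every body up to logarithms. The main tool is a covering estimate for the possible gradients in norms defined by the Bregman balls of the universal barrier.
\end{abstract}

\section{Introduction}

In online convex optimization, a learner plays points of a convex body $\cK\subset\RB^d$ for $T$ rounds against convex losses $\ell_1,\dots,\ell_T$. Under bandit feedback it sees values of the losses but no gradients. Agarwal, Dekel, and Xiao~\cite{adx} let the learner evaluate each loss at several points, and asked how much of the full-information performance a few values can recover.

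In Euclidean geometry the answer is well understood. Two values per round give regret $O(\sqrt{dT})$~\cite{duchi,shamir}. For strongly convex losses, Ye~\cite{ye} proved a high-probability bound with leading term $O(d\log T)$ for a fixed comparator. In both cases the number of evaluations needed for a given average regret is essentially linear in $d$. In other geometries the two-point estimators can be weaker. On the cube their regret bound is $O(d\sqrt T)$~\cite{akhavan}, which corresponds to $d^2/\varepsilon^2$ evaluations. Even for minimizing a single function on a general body, the classical methods use $\widetilde O(d^2)$ values~\cite{protasov,lsv}. We show that nearly linear dependence on $d$ follows from convexity and boundedness alone, provided that the resource counted is the total number of evaluations.

The protocol is as follows. In round $t$ the learner chooses points $y_{t,1},\dots,y_{t,k_t}\in\cK$, with $k_t\ge1$, and marks some of them, possibly none. It then sees the exact value of $\ell_t$ at each marked point. At most $N$ points may be marked during the whole game. The regret against $x\in\cK$ is
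\[
R_T(x):=\sum_{t=1}^T\frac1{k_t}\sum_{i=1}^{k_t}\ell_t(y_{t,i})-\sum_{t=1}^T\ell_t(x).
\]
Two-point feedback is the special case $N=2T$ with two marked points in every round. As in the main theorem of~\cite{ye}, the comparator is fixed in advance and the adversary may be adaptive. If the adversary is oblivious, the best point in hindsight is such a comparator.

With $N=T$, our algorithm satisfies
\[
\EB R_T(x)\le\widetilde O(\sqrt{dT})
\]
for all convex losses with values in $[0,1]$, on every convex body and for every horizon. The freedom to batch evaluations matters here. A learner that plays and evaluates exactly one point per round has the same budget, but can be forced to suffer regret $\Omega(d\sqrt T)$ for large $T$, even by linear losses~\cite{dhk}.

\paragraph{Our contributions.}
\begin{enumerate}
\item For bounded losses we prove expected regret $\widetilde O(\sqrt{dT}+T\sqrt{d/N})$. For Lipschitz losses we replace the first term by a constant multiple of the full-information rate of $\cK$, and the bound holds with high probability (Theorem~\ref{thm:main}).
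\item We prove that, up to logarithms, the term $T\min\{1,\sqrt{d/N}\}$ is necessary on every convex body (Theorem~\ref{thm:lower}). For Lipschitz losses, the price of seeing only values is therefore additive, and it does not depend on the shape of the domain.
\item We minimize bounded convex functions, deterministic or stochastic, on any convex body with $\widetilde O(d/\varepsilon^2)$ values (Corollary~\ref{cor:opt}). On the cube, constant accuracy requires $\Omega(d)$ queries even when each query returns a whole subgradient~\cite{ny,bgp}. Thus, in the worst case over domains and at constant accuracy, gradients save only logarithmic factors over values.
\end{enumerate}
These are bounds on the number of exact evaluations. We make no claim about running time or noisy values.

\paragraph{Proof overview.}
We follow the regularized leader, using the universal barrier of $\cK$. At a point $x$, every possible gradient lies in the polar body $(\cK-x)^\circ$. In the Euclidean structure given by the Hessian of the barrier, this set has Gaussian width $O(\log^2 d)$. Hence $m$ random directional derivatives determine the gradient up to error about $1/\sqrt m$, with only logarithmic dependence on $d$.

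There are two obstacles to using this estimate. First, it is biased. We remove the bias by refining from $m/2$ to $m$ derivatives with probability about $1/m$, and multiplying the correction by about $m$. Each dyadic level then contributes about the same expected cost and the same variance.

Second, the rare corrections produce long steps. They leave the region in which the Hessian describes the barrier, so a variance bound does not control them. This happens in the range $N\ll d^2$, which is the range needed to beat the classical methods. We therefore measure the error of level $m$ against a whole Bregman ball whose radius is proportional to $m$. The barrier is the logarithmic Laplace transform of a log-concave measure. This forces every small subset of a Bregman ball to have small Gaussian width, and leads to a covering estimate in the stronger norm (Lemma~\ref{lem:cover}).

\paragraph{Related work.}
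The closest results are the two-point bounds of Duchi, Jordan, Wainwright, and Wibisono~\cite{duchi}, Shamir~\cite{shamir}, and Akhavan, Chzhen, Pontil, and Tsybakov~\cite{akhavan}. They give $\widetilde O(d/\varepsilon^2)$ evaluations in particular geometries, including the Euclidean ball and the simplex. Axelrod, Liu, and Sidford~\cite{als} obtained this count for submodular minimization. Zhang, Zhang, Qi, and Lin~\cite{zzql} proved a lower bound $\widetilde\Omega(d\min\{d,\varepsilon^{-2}\})$ for a single function on the Euclidean ball. With one noisy value per round, regret $\widetilde O(d^{3/2}\sqrt T)$ is achievable~\cite{bjlr,hz}, and $\Omega(d^{4/3}\sqrt T)$ is necessary for large $T$~\cite{rh}. Budgets on feedback go back to label-efficient prediction~\cite{cls}.

Several ingredients are borrowed. Compressed sensing has been used to estimate sparse gradients~\cite{wdbs,zoro}. Randomized multilevel debiasing appears in~\cite{rg}, and is applied to gradient methods in~\cite{asi}. The universal barrier is due to Nesterov and Nemirovski~\cite{nn}, its Laplace representation to G\"uler~\cite{guler}, and the use of barriers in bandit problems to Abernethy, Hazan, and Rakhlin~\cite{ahr}. We treat nonsmooth losses as in~\cite{lsv}. The geometric inputs to the upper bound are the mean-width estimate of E.~Milman~\cite{milman} and the Gaussian comparison of Bizeul and Klartag~\cite{bk}. Related covering problems are studied in~\cite{mmp}. The new steps are the covering and recovery bounds in Bregman norms, and their use to control the multilevel estimator.

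\section{Notation and Preliminaries}

\subsection{Notation}

The known set $\cK\subset\RB^d$ is compact and convex with nonempty interior. We write $\norm{\cdot}$ for the Euclidean norm and $Z$ for a standard Gaussian vector. For $S\subset\RB^d$, let
\[
h_S(u)=\sup_{v\in S}\ip uv,\qquad S^\circ=\{u:h_S(u)\le1\},\qquad w(S)=\EB\sup_{v\in S}|\ip Zv|.
\]
Note that $\norm v\le\sqrt{\pi/2}\,w(S)$ for every $v\in S$. A random vector is isotropic if it has mean zero and identity covariance. The letters $c$ and $C$ denote positive absolute constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of logarithms of the parameters. Ties are broken by fixed measurable rules.

Let $\norm{\cdot}_{\cK}$ be the norm with unit ball $\cK-\cK$. We work under one of the next two assumptions.

\begin{assumption}[Bounded losses]\label{ass:b}
Each $\ell_t:\cK\to[0,1]$ is convex.
\end{assumption}

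\begin{assumption}[Lipschitz losses]\label{ass:l}
Each $\ell_t:\cK\to\RB$ is convex and satisfies $|\ell_t(x)-\ell_t(y)|\le\norm{x-y}_{\cK}$.
\end{assumption}

If the losses are $G$-Lipschitz in any norm in which $\cK$ has diameter $\Delta$, then Assumption~\ref{ass:l} holds after division by $G\Delta$. Under either assumption, two values of one loss differ by at most $1$, so $|R_T(x)|\le T$. For $x\in\interior\cK$, put $\cG_x=(\cK-x)^\circ$ under Assumption~\ref{ass:b} and $\cG_x=(\cK-\cK)^\circ$ under Assumption~\ref{ass:l}. In both cases
\[
\partial\ell_t(x)\subset\cG_x\subset(\cK-x)^\circ .
\]
The following assumption is in force throughout.

\begin{assumption}[Non-anticipating adversary]
The loss $\ell_t$ may depend on everything that happened before round $t$. The random variables that the learner draws in round $t$ are generated with fresh randomness, independent of $\ell_t$ and of the past.
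\end{assumption}

The full-information rate of $\cK$ is
\[
V_T:=\sup\ \EB\, h_{\cK}\Big(\sum_{t=1}^T\epsilon_tb_t\Big).
\]
Here the $\epsilon_t$ are independent uniform signs, and the supremum is over $b_t=b_t(\epsilon_1,\dots,\epsilon_{t-1})\in(\cK-\cK)^\circ$. This sequential Rademacher complexity is within a factor $2$ of the minimax regret under Assumption~\ref{ass:l} with full information~\cite{rst}. Taking $b_1$ with $h_\cK(b_1)+h_\cK(-b_1)=1$ and all other $b_t=0$ shows that $V_T\ge1/2$.

\subsection{Preliminaries}

Up to an additive constant, the universal barrier of $\cK$ is
\[
\psi(x)=\log\int_{\RB^d}e^{\ip xy-h_\cK(y)}\,dy=\log\int_{\RB^d}e^{-h_{\cK-x}(y)}\,dy .
\]
It is lower semicontinuous, infinite outside $\interior\cK$, and smooth and strictly convex inside. For $x\in\interior\cK$, let $Y_x$ have the log-concave density proportional to $e^{-h_{\cK-x}}$. The Bregman divergence of $\psi$ at $x$ is
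\begin{equation}\label{eq:laplace}
\Lambda_x(v):=\psi(x+v)-\psi(x)-\ip{\nabla\psi(x)}v=\log\EB e^{\ip v{Y_x-\EB Y_x}}\ge0 .
\end{equation}
For $q>0$, define the Bregman ball and its norm by
\[
B_{x,q}=\{v:\Lambda_x(v)\le q\},\qquad \norm u_{x,q}=\max_{v\in B_{x,q}}|\ip uv| .
\]
Let $\Sigma$ be the covariance of $Y_x$. \emph{Local coordinates at $x$} are obtained by multiplying points and directions by $\Sigma^{1/2}$, and gradients and $Y_x$ by $\Sigma^{-1/2}$. This preserves all pairings and makes $Y_x-\EB Y_x$ isotropic.

\begin{lemma}\label{lem:barrier}
Let $x\in\interior\cK$ and $q>0$.
\begin{enumerate}
\item[(a)] $\norm u_{x,2q}\le2\norm u_{x,q}$ for every $u$.
\item[(b)] If $\norm u_{x,q}\le q$, then $\ip uv+\Lambda_x(v)\ge-q$ for every $v$.
\item[(c)] If $x'\in\cK$ and $y=(1-1/T)x'+x/T$, then $\psi(y)\le\psi(x)+d\log T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convexity gives $\Lambda_x(av)\le a\Lambda_x(v)$ for $0<a\le1$, which proves (a). Part (b) is clear when $\Lambda_x(v)\le q$ or $\Lambda_x(v)=\infty$. Otherwise $qv/\Lambda_x(v)\in B_{x,q}$, so $|\ip uv|\le\Lambda_x(v)$. For (c), use $h_{\cK-y}\ge h_{\cK-x}/T$ and rescale the integral.
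\end{proof}

The algorithm has three components. The first turns values into approximate linear measurements of one approximate subgradient. It is proved in Appendix~\ref{app:components}.

\begin{lemma}[Finite differences]\label{lem:fd}
Fix $x\in\interior\cK$ and $\zeta,\delta'\in(0,1]$, and use local coordinates at $x$, with standard basis $e_1,\dots,e_d$. There are a random point $z$ and a number $\beta>0$, chosen without knowledge of the loss, with the following properties. For a loss $\ell$ and $v\ne0$, put
\[
D(v)=\frac{\norm v_1}{\beta}\Big(\ell\Big(z+\frac{\beta v}{\norm v_1}\Big)-\ell(z)\Big),\qquad g=(D(e_1),\dots,D(e_d)).
\]
Every $y$ with $\norm{y-z}_1\le\beta$ lies in $\cK$ and satisfies $\ell(y)\le\ell(x)+\zeta$. Moreover, with probability at least $1-\delta'$,
\begin{equation}\label{eq:fd}
g\in2\cG_x,\qquad |D(v)-\ip gv|\le\zeta\norm v_1\ \ \forall v\ne0,\qquad \ell(x)-\ell(y)\le\ip g{x-y}+\zeta\ \ \forall y\in\cK .
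\end{equation}
\end{lemma}

The second component recovers $g$ from few measurements. It is the central lemma, and is proved in Section~\ref{sec:proofs}. We set $\kappa=C_0\log^3(2d)$ for a sufficiently large absolute constant $C_0$.

\begin{lemma}[Recovery in Bregman norms]\label{lem:recover}
Fix $x\in\interior\cK$, integers $m,n\ge1$, and $0<q\le m$. There is a randomized procedure $\mathrm{Recover}(x,m,q,n)$ that evaluates $D$ in one batch of at most $2n\min\{m,d\}$ directions. For each fixed $D$ satisfying~\eqref{eq:fd} with $\zeta\le d^{-2}$, it returns $\tilde g\in2\cG_x$ such that
\begin{equation}\label{eq:recover}
\norm{\tilde g-g}_{x,q}\le\kappa\sqrt{q/m}
\end{equation}
with probability at least $1-e^{-n/8}$. The size of the batch depends only on $m,n,d$. If $m>d$, the procedure returns $g$. If $m=1$, it evaluates nothing and returns $0$, and then~\eqref{eq:recover} holds for every $g\in2\cG_x$.
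\end{lemma}

The third component is a regularizer that attains the full-information rate. It is a finite-horizon form of the universality of mirror descent~\cite{sst}, and is proved in Appendix~\ref{app:components}.

\begin{lemma}\label{lem:phi}
There is a lower semicontinuous convex function $\phi:\cK\to[-2V_T,0]$ such that, for all $x\in\interior\cK$, $\theta\in\partial\phi(x)$, $y\in\cK$ and $b\in2(\cK-\cK)^\circ$,
\[
\phi(y)-\phi(x)-\ip\theta{y-x}+\ip b{y-x}\ge-4V_T/T .
\]
\end{lemma}

Under Assumption~\ref{ass:l}, Algorithm~\ref{alg} uses this $\phi$. Under Assumption~\ref{ass:b}, it uses $\phi=0$ and replaces $N$ by $\min\{N,T\}$. Given $\delta\in(0,1/2]$, its parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
L=\log\frac{2dT}\delta,\qquad n=\lceil24L\rceil,\qquad J=\lceil\log_2(2d)\rceil,\qquad \rho=\frac N{18nJT},\\
s=\sqrt{\frac{dL}{\rho JT}},\qquad \eta=\frac{\rho s}{3\kappa},\qquad m_j=2^j\lceil\rho\rceil,\qquad q_j=s^2m_j,\qquad p_j=\frac\rho{m_j}.
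\end{gathered}
\end{equation}
If $N<2100\,dL^2$, the learner plays one fixed point throughout and evaluates nothing. Otherwise, since $n\le25L$,
\begin{equation}\label{eq:s}
s^2=\frac{18ndL}N\le\frac{450\,dL^2}N\le1 .
\end{equation}
Thus $q_j\le m_j$, as Lemma~\ref{lem:recover} requires. Also $\sum_{j=1}^Jp_j\le1$ and $m_J>d$.

\begin{algorithm}[ht]
\caption{Regularized leader with multilevel gradient recovery}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Let $x_t$ minimize $F_t(x):=\sum_{i<t}\ip{\hat g_i}x+\psi(x)/\eta+\phi(x)$ over $\cK$.
\STATE Draw the base point of Lemma~\ref{lem:fd} at $x_t$, with $\zeta=1/(d^2T)$ and $\delta'=\delta/(8T)$.
\STATE Draw $I_t\in\{0,\dots,J\}$ with $\Pr(I_t=j)=p_j$ for $j\ge1$.
\STATE Compute $\tilde g_{t,j}=\mathrm{Recover}(x_t,m_j,q_j,n)$ for $j=0$ and, if $I_t\ge1$, for $j\in\{I_t-1,I_t\}$. Play and mark the points that these calls need. If there are none, play $x_t$ without marking it.
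\STATE Set $u_t=(\tilde g_{t,I_t}-\tilde g_{t,I_t-1})/p_{I_t}$ if $I_t\ge1$, and $u_t=0$ otherwise. Set $\hat g_t=\tilde g_{t,0}+u_t$.
\ENDFOR
\STATE \textbf{Budget rule:} if a batch would exceed the budget, play $x_1$ unmarked from that round on.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Theorem~\ref{thm:main} gives the upper bounds and Theorem~\ref{thm:lower} the lower bounds. Corollary~\ref{cor:opt} states the consequence for optimization.

\begin{theorem}\label{thm:main}
Let $\cK\subset\RB^d$ be a convex body, let $T,N\ge1$, and fix $x\in\cK$. The learner described above uses at most $N$ evaluations and has the following guarantees.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:b}, with $\delta=1/(2T)$,
\[
\EB R_T(x)\le C\log^4(2d)\log(2dT)\cdot T\sqrt{\frac d{\min\{N,T\}}} .
\]
\item[(ii)] Under Assumption~\ref{ass:l}, for $\delta\in(0,1/2]$, with probability at least $1-\delta$,
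\[
R_T(x)\le12V_T+C\log^4(2d)\log\frac{2dT}\delta\cdot T\sqrt{\frac dN} .
\]
\end{enumerate}
\end{theorem}

In the protocol of~\cite{adx}, every played point is evaluated. Marking the otherwise unmarked points costs at most $T$ further evaluations. In that protocol, part (i) therefore gives regret $\widetilde O(\sqrt{dT})$ with two points per round on average.

In \emph{stochastic optimization with values}, $f_1,f_2,\dots$ are independent random convex functions with a common distribution and mean $F$. A query $(i,x)$ returns $f_i(x)$. Queries may be fully adaptive and may revisit earlier samples. The error of an output $\hat x\in\cK$ is $F(\hat x)-\inf_\cK F$.

\begin{theorem}\label{thm:lower}
Let $\cK\subset\RB^d$ be a convex body, let $T,N\ge1$, and put
\[
\varepsilon_N=\frac{c\,\min\{1,\sqrt{d/N}\}}{\log^2(2d)\sqrt{\log(2N)}} .
\]
The following statements hold with losses satisfying both Assumptions~\ref{ass:b} and~\ref{ass:l}.
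\begin{enumerate}
\item[(i)] Every randomized algorithm for stochastic optimization with at most $N$ values has expected error at least $\varepsilon_N$ for some distribution.
\item[(ii)] For every learner with budget $N$, there are a deterministic loss sequence and a point $x\in\cK$ with $\EB R_T(x)\ge\frac12\max\{V_T,T\varepsilon_N\}$.
\end{enumerate}
\end{theorem}

Combine Theorem~\ref{thm:main}(ii) for $\delta=1/(2T)$ with the bound $R_T(x)\le T$ and with Theorem~\ref{thm:lower}(ii). Under Assumption~\ref{ass:l}, for every $\cK$, $T$ and $N$, we obtain
\begin{equation}\label{eq:minimax}
\inf_{\text{learner}}\ \sup_{\text{adversary},\,x}\EB R_T(x)=\widetilde\Theta\Big(V_T+T\min\{1,\sqrt{d/N}\}\Big).
\end{equation}
For example, the $\ell_p$ ball with $p\ge2$ has $V_T\asymp d^{1/2-1/p}\sqrt T$ when $T\ge d$. The two terms in~\eqref{eq:minimax} then balance at $d^{2/p}$ evaluations per round. This is $d$ for the Euclidean ball and $1$ for the cube. For bounded losses, the two theorems match up to logarithms on every body when $N\le T$, and on the cube for all $N$.

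\begin{center}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.27\linewidth}>{\raggedright\arraybackslash}p{0.2\linewidth}>{\raggedright\arraybackslash}p{0.27\linewidth}l}
\hline
Result & Domain & Losses & Evaluations\\
\hline
Cutting planes~\cite{protasov,lsv} & any body & one fixed function & $\widetilde O(d^2)$\\
Two points~\cite{duchi,shamir} & Euclidean ball & Lipschitz, varying & $\widetilde O(d/\varepsilon^2)$\\
Two points~\cite{akhavan} & cube & Lipschitz, varying & $O(d^2/\varepsilon^2)$\\
One noisy point~\cite{bjlr} & any body & bounded, varying & $\widetilde O(d^3/\varepsilon^2)$\\
Theorem~\ref{thm:main} & any body & bounded, fixed or varying & $\widetilde O(d/\varepsilon^2)$\\
\hline
\end{tabular}
\end{center}

The last column counts the evaluations that suffice for error, or average regret, at most $\varepsilon$.

\begin{corollary}[Optimization with nearly linearly many values]\label{cor:opt}
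Let $\cK\subset\RB^d$ be a convex body and $0<\varepsilon\le1/2$. For stochastic optimization of convex functions with values in $[0,1]$, expected error at most $\varepsilon$ can be achieved with
\[
\frac{Cd}{\varepsilon^2}\,\log^8(2d)\,\log^2\frac{2d}\varepsilon
\]
values. In particular, this holds for a single deterministic convex function $f:\cK\to[0,1]$.
\end{corollary}
\begin{proof}
Run the learner of Theorem~\ref{thm:main}(i) with $\ell_t=f_t$ and $N=T$. Output $\hat x=\frac1T\sum_t\frac1{k_t}\sum_iy_{t,i}$. The points of round $t$ are independent of $f_t$, so convexity gives
\begin{equation}\label{eq:batch}
\EB F(\hat x)-F(x)\le\EB R_T(x)/T\qquad\text{for all }x\in\cK .
\end{equation}
The right side is at most $C\log^4(2d)\log(2dT)\sqrt{d/T}$. This is at most $\varepsilon$ for $T$ of the stated order.
\end{proof}

By Theorem~\ref{thm:lower}(i), the stochastic bound is optimal on every convex body up to logarithms. For a single function, combine the corollary with the upper bound of~\cite{protasov} and the lower bound of~\cite{zzql}. For $\varepsilon$ below an absolute constant, the randomized evaluation complexity in the worst case over convex bodies is then $\widetilde\Theta(d\min\{d,\varepsilon^{-2}\})$.

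\subsection{Detailed Proofs}\label{sec:proofs}

We first prove Lemma~\ref{lem:recover}. Until that proof is complete, fix $x\in\interior\cK$ and use local coordinates at $x$. Write $\cG=2\cG_x$ and $Y=Y_x-\EB Y_x$. The results from convex geometry that we use are stated in Appendix~\ref{app:useful}.

\begin{lemma}[Two width estimates]\label{lem:width}
\leavevmode
\begin{enumerate}
\item[(a)] $w(\cG)\le C\log^2(2d)$.
\item[(b)] If $m\ge1$, $0<q\le m$, and $S\subset B_{x,q}$ has at most $25^m$ elements, then $w(S)\le C\log(2d)\sqrt{mq}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi_x$ be the density of $Y_x$, and let $g\in(\cK-x)^\circ$. Subadditivity of $h_{\cK-x}$ gives $\pi_x(y+d\,g)\ge e^{-d}\pi_x(y)$ for all $y$. A change of variables and Jensen's inequality then give, for every $v$,
\[
\EB|\ip vY|^d\ge e^{-d}\,\EB|\ip v{Y+d\,g}|^d\ge e^{-d}d^d|\ip vg|^d .
\]
Hence $\sup_{g\in\cG}|\ip vg|\le(2e/d)(\EB|\ip vY|^d)^{1/d}$. Taking $v=Z$ and applying Lemma~\ref{lem:milman} proves (a).

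For (b), put $S_0=S\cup\{0\}$ and $k=\lceil m/q\rceil\le2m/q$. Let $Y^{(1)},\dots,Y^{(k)}$ be independent copies of $Y$. The vector $\bar Y=k^{-1/2}\sum_iY^{(i)}$ is isotropic and log-concave. By Jensen's inequality and~\eqref{eq:laplace},
\[
\sqrt k\;\EB h_{S_0}(\bar Y)\le\log\sum_{v\in S_0}e^{k\Lambda_x(v)}\le\log(25^m+1)+kq\le Cm .
\]
Thus $\EB h_{S_0}(\bar Y)\le C\sqrt{mq}$. Lemma~\ref{lem:compare} now gives $w(S)\le2\EB h_{S_0}(Z)\le C\log(2d)\sqrt{mq}$.
\end{proof}

The whole ball $B_{x,q}$ can have much larger width than the bound in (b). However, the distances within a finite set of gradients are witnessed by finitely many points of the ball, and this is enough for a packing argument.

\begin{lemma}[Covering in Bregman norms]\label{lem:cover}
Let $m\ge1$ be an integer and $0<q\le m$. There is a set $\cN\subset\cG$ with $|\cN|\le4^m$ such that every point of $\cG$ is within distance
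\[
r:=C\log^3(2d)\sqrt{q/m}
\]
of $\cN$ in the norm $\norm\cdot_{x,q}$.
\end{lemma}
\begin{proof}
Take any $4^m+1$ points of $\cG$. For each pair, choose a vector of $B_{x,q}$ that attains the norm of their difference. Let $S$ be the set of chosen vectors, and put $\nu(u)=\max_{v\in S}|\ip uv|$. Then $|S|\le25^m$, and $\nu$ agrees with $\norm\cdot_{x,q}$ on all of these differences.

By Lemma~\ref{lem:sudakov}, $\cG$ is covered by $2^m$ Euclidean balls of radius $Cw(\cG)/\sqrt m$. By the same lemma, each of these is covered by $2^m$ balls of the seminorm $\nu$ of radius $Cw(\cG)w(S)/m$. Two of our points lie in the same one of these $4^m$ balls. By Lemma~\ref{lem:width}, their distance is at most
\[
\frac{Cw(\cG)w(S)}m\le C\log^3(2d)\sqrt{q/m}=r .
\]
So every subset of $\cG$ with pairwise distances greater than $r$ has at most $4^m$ elements. Let $\cN$ be a maximal such subset.
\end{proof}

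We can now construct the recovery procedure. Its first step is the usual $M^*$ estimate of compressed sensing~\cite{vershynin}. Its third step is the minimum-distance selection of Yatracos~\cite{yatracos}.

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
If $m>d$, evaluate $D(e_1),\dots,D(e_d)$ and return $g$. If $m=1$, return $0$. In the latter case, Lemma~\ref{lem:width} gives, for all $g\in\cG$ and $v\in B_{x,q}$,
\[
|\ip gv|\le\norm g\norm v\le\frac\pi2w(\cG)w(\{v\})\le\kappa\sqrt q .
\]

Now let $2\le m\le d$, so that $\zeta d\le1/m$. Take $\cN$ and $r$ from Lemma~\ref{lem:cover}. For each pair in $\cN$, choose a vector of $B_{x,q}$ that attains the norm of the difference. Call the resulting set $S$, and put $\nu(u)=\max_{v\in S}|\ip uv|$. Then $\nu\le\norm\cdot_{x,q}$, with equality on $\cN-\cN$, and Lemma~\ref{lem:width}(b) applies to $S$. Draw independent standard Gaussian vectors $Z_1,\dots,Z_m,Z_1',\dots,Z_m'$ and evaluate $D$ at all of them.

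\emph{Step 1: a Euclidean estimate.} Let $g'$ minimize $\sum_i|D(Z_i)-\ip{g'}{Z_i}|$ over $\cG$, and put $u=g-g'$. Since $g$ is feasible, $\sum_i|\ip u{Z_i}|\le2\zeta\sum_i\norm{Z_i}_1$. Symmetrization and contraction~\cite{lt} give
\[
\EB\sup_{a\in\cG-\cG}\Big(\sqrt{\tfrac2\pi}\norm a-\frac1m\sum_i|\ip a{Z_i}|\Big)\le\frac{4w(\cG)}{\sqrt m} .
\]
Therefore
\begin{equation}\label{eq:euclid}
\EB\norm u\le C\Big(\frac{w(\cG)}{\sqrt m}+\zeta d\Big)\le\frac{C\log^2(2d)}{\sqrt m} .
\end{equation}

\emph{Step 2: a linear correction.} Put $g''=g'+\frac1m\sum_i(D(Z_i')-\ip{g'}{Z_i'})Z_i'$. Condition on $u$, and write $u=\norm u\,a$ with $a$ a unit vector. Decompose $Z_i'=\gamma_ia+W_i$, where $\gamma_i$ is standard normal and independent of $W_i\perp a$. Then
\[
g''-g=\frac{\norm u}m\sum_i(\gamma_i^2-1)a+\frac{\norm u}m\sum_i\gamma_iW_i+\frac1m\sum_i\big(D(Z_i')-\ip g{Z_i'}\big)Z_i' .
\]
Jensen's inequality gives $\EB\nu(\gamma_1a)\le w(S)$ and $\EB\nu(W_1)\le w(S)$. Given the $\gamma_i$, the sum $\sum_i\gamma_iW_i$ has the law of $(\sum_i\gamma_i^2)^{1/2}W_1$. Hence the first two terms have expected seminorm at most $C\norm u\,w(S)/\sqrt m$. The third has expected seminorm at most $\zeta\,\EB[\norm Z_1\nu(Z)]\le C\zeta d\,w(S)$, by the Cauchy--Schwarz and Gaussian Poincar\'e inequalities. Using~\eqref{eq:euclid} and Lemma~\ref{lem:width}(b), we get
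\[
\EB\nu(g''-g)\le\frac{C\log^2(2d)\,w(S)}m\le Cr .
\]

\emph{Step 3: selection from the net.} Let $g^*\in\cN$ minimize $\nu(g''-g^*)$. Let $g_0\in\cN$ satisfy $\norm{g_0-g}_{x,q}\le r$. Then
\[
\norm{g^*-g}_{x,q}\le\nu(g^*-g_0)+r\le2\nu(g''-g_0)+r\le2\nu(g''-g)+3r .
\]
By Markov's inequality, $\norm{g^*-g}_{x,q}\le r':=Cr$ with probability at least $3/4$.

\emph{Step 4: amplification.} Repeat these steps $n$ times independently. All $2nm$ directions can be drawn in advance. For each output, find the smallest $\norm\cdot_{x,q}$-ball centered at it that contains more than half of the outputs. Return the output $\tilde g$ whose ball is smallest. By Hoeffding's inequality, with probability at least $1-e^{-n/8}$ more than half of the outputs are within $r'$ of $g$. In that case the selected ball has radius at most $2r'$ and contains one of those outputs. Thus $\norm{\tilde g-g}_{x,q}\le3r'\le\kappa\sqrt{q/m}$.
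\end{proof}

To keep the estimator exactly unbiased in the analysis, we compare the algorithm with an \emph{ideal run} against the same adversary. Let $g_t$ be the vector of Lemma~\ref{lem:fd} in round $t$. The ideal run ignores the budget rule. It defines $\tilde g_{t,j}$ for all $0\le j\le J$ before $I_t$ is drawn, although it plays only the points that Algorithm~\ref{alg} requests. Call round $t$ \emph{bad} if~\eqref{eq:fd} fails, or if~\eqref{eq:recover} fails at some level. In a bad round, the ideal run replaces $g_t$ by a subgradient of $\ell_t$ at $x_t$, and replaces every $\tilde g_{t,j}$ with $m_j>1$ by the same vector.

In every round of the ideal run we therefore have
\begin{equation}\label{eq:ideal}
\begin{gathered}
\tilde g_{t,j}\in2\cG_{x_t},\qquad \norm{\tilde g_{t,j}-g_t}_{x_t,q_j}\le\kappa s,\qquad \tilde g_{t,j}=g_t\ \text{ if }m_j>d,\\
\ell_t(x_t)-\ell_t(y)\le\ip{g_t}{x_t-y}+1/T\quad\text{for all }y\in\cK .
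\end{gathered}
\end{equation}
Let $\cH_t$ be generated by the past, by $\ell_t$, and by all randomness of round $t$ except $I_t$. The corrections telescope, so
\begin{equation}\label{eq:unbiased}
\EB[\hat g_t\mid\cH_t]=\tilde g_{t,0}+\sum_{j=1}^J(\tilde g_{t,j}-\tilde g_{t,j-1})=g_t .
\end{equation}

\begin{lemma}\label{lem:couple}
If $N\ge2100\,dL^2$, the actual and ideal runs coincide with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Since $J+1\le3d$, the probability of a bad round is at most $\delta/8+3dTe^{-3L}\le\delta/4$.

The number of evaluations in round $t$ of the ideal run is a function of $I_t$ and is at most $7nd$. Level $0$ is free when $\rho\le1$. When $\rho>1$, it costs at most $2n\lceil\rho\rceil+1\le5n\rho$, including the base point. The other levels have expected cost at most $\sum_{j\ge1}p_j(3nm_j+1)\le4nJ\rho$. Thus the expected total is at most $9nJ\rho T=N/2$. The $I_t$ are independent, so by Chernoff's bound the total exceeds $N$ with probability at most
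\[
\exp\big(-N/(42nd)\big)\le e^{-2L}\le\delta/8 .
\]
If the budget is not exceeded and no round is bad, the two runs are identical.
\end{proof}

The next lemma shows that a correction at level $j$ costs at most $q_j/\eta$, however long the resulting step is. Put $V=0$ under Assumption~\ref{ass:b} and $V=V_T$ under Assumption~\ref{ass:l}. Put $Q_t=q_{I_t}$ if $I_t\ge1$ and $m_{I_t}\le2d$, and $Q_t=0$ otherwise.

\begin{lemma}\label{lem:path}
Let $x\in\cK$ and $y=(1-1/T)x+x_1/T$. In the ideal run,
\begin{equation}\label{eq:path}
R_T(x)\le3+6V+\frac1\eta\Big(dL+\sum_{t=1}^TQ_t\Big)+\sum_{t=1}^T\ip{g_t-\hat g_t}{x_t-y} .
\end{equation}
\end{lemma}
\begin{proof}
If $Q_t=0$, then $u_t=0$ by~\eqref{eq:ideal}. Otherwise let $j=I_t$. Since $q_j=2q_{j-1}$, Lemma~\ref{lem:barrier}(a) and~\eqref{eq:ideal} give
\[
\norm{\eta u_t}_{x_t,q_j}\le\frac\eta{p_j}(\kappa s+2\kappa s)=s^2m_j=q_j .
\]
In both cases, Lemma~\ref{lem:barrier}(b) yields
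\begin{equation}\label{eq:stable}
\ip{u_t}v+\Lambda_{x_t}(v)/\eta\ge-Q_t/\eta\qquad\text{for all }v .
\end{equation}

The minimizer $x_t$ of $F_t$ is an interior point. Hence $\theta_t:=-\sum_{i<t}\hat g_i-\nabla\psi(x_t)/\eta$ belongs to $\partial\phi(x_t)$. With $v=x_{t+1}-x_t$, we have the identity
\begin{align*}
F_{t+1}(x_{t+1})-F_t(x_t)-\ip{\hat g_t}{x_t}
={}&\Big[\ip{u_t}v+\frac{\Lambda_{x_t}(v)}\eta\Big]\\
&+\Big[\phi(x_{t+1})-\phi(x_t)-\ip{\theta_t}v+\ip{\tilde g_{t,0}}v\Big].
\end{align*}
The first bracket is at least $-Q_t/\eta$ by~\eqref{eq:stable}. Under Assumption~\ref{ass:l}, the second is at least $-4V/T$ by Lemma~\ref{lem:phi}. Under Assumption~\ref{ass:b} it is zero: here $\phi=0$ and $\theta_t=0$, and $\rho\le1$ gives $m_0=1$ and $\tilde g_{t,0}=0$.

Sum over $t$ and use $F_{T+1}(x_{T+1})\le F_{T+1}(y)$. This gives
\[
\sum_{t=1}^T\ip{\hat g_t}{x_t-y}\le F_1(y)-F_1(x_1)+4V+\frac1\eta\sum_{t=1}^TQ_t .
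\]
By Lemma~\ref{lem:barrier}(c), $F_1(y)-F_1(x_1)\le dL/\eta+2V$. Every point played in round $t$ has loss at most $\ell_t(x_t)+1/T$, and convexity gives $\ell_t(y)\le\ell_t(x)+1/T$. Combining these facts with the last line of~\eqref{eq:ideal} proves~\eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that in part (i), $N$ has been replaced by $\min\{N,T\}$. If $N<2100\,dL^2$, both claims follow from $R_T(x)\le T$. Assume otherwise. By~\eqref{eq:param} and~\eqref{eq:s},
\begin{equation}\label{eq:scale}
\EB\sum_tQ_t\le TJ\rho s^2=dL,\qquad \frac{dL}\eta=3\kappa JTs\le C\log^4(2d)\,L\,T\sqrt{d/N} .
\end{equation}
The point $y$ in Lemma~\ref{lem:path} is deterministic. By~\eqref{eq:unbiased}, the variables $X_t=\ip{g_t-\hat g_t}{x_t-y}$ are martingale differences. They are bounded, and hence integrable. Indeed, if $x_1,\dots,x_t$ lie in a deterministic compact subset of $\interior\cK$, then $\hat g_1,\dots,\hat g_t$ are bounded. Since $\psi$ tends to infinity at the boundary, $x_{t+1}$ also lies in such a subset.

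For (i), take expectations in~\eqref{eq:path}. The ideal run has expected regret at most $3+2dL/\eta$. By Lemma~\ref{lem:couple}, the actual expected regret exceeds this by at most $2T\cdot\delta/2\le1$. Since $L\le2\log(2dT)$, the claim follows from~\eqref{eq:scale}.

For (ii), the $Q_t$ are independent and lie in $[0,2d]$. Therefore
\[
\EB\exp\Big(\frac1{2d}\sum_tQ_t\Big)\le\exp\Big(\frac{(e-1)L}2\Big)\le e^L .
\]
It follows that $\sum_tQ_t\le6dL$ except with probability $e^{-2L}\le\delta/8$.

Under Assumption~\ref{ass:l}, all estimates lie in $2(\cK-\cK)^\circ$, so $|\ip{\tilde g_{t,j}-\tilde g_{t,j-1}}{x_t-y}|\le4$. Only levels with $m_j\le2d$ contribute to $u_t$. Since $-X_t$ is $\ip{u_t}{x_t-y}$ minus its conditional mean,
\[
|X_t|\le\frac{16d}\rho,\qquad \EB[X_t^2\mid\cH_t]\le\sum_{j\ge1:\,m_j\le2d}\frac{16}{p_j}\le\frac{64d}\rho .
\]
By Freedman's inequality and $dL/\rho=JTs^2$, except with probability $e^{-2L}\le\delta/8$,
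\[
\sum_tX_t\le C\Big(\sqrt{TdL/\rho}+dL/\rho\Big)\le CJTs .
\]
Substitute both bounds into~\eqref{eq:path}, and use $3\le6V_T$ and~\eqref{eq:scale}. Lemma~\ref{lem:couple} transfers the result to the actual run. The total failure probability is less than $\delta$.
\end{proof}

For the lower bound, we use Gaussian linear losses, as in~\cite{duchi}. We add a known penalty that confines the learner to a nearly round part of $\cK$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The problem is invariant under affine maps. We may therefore assume that the uniform random vector $X$ on $\cK$ is isotropic. Put $\cK'=\{x\in\cK:\norm x\le2\sqrt d\}$. Markov's inequality gives $\vol(\cK')\ge\frac34\vol(\cK)$. By Lemma~\ref{lem:volume}, there is an absolute constant $c_0>0$ with
\begin{equation}\label{eq:round}
\EB h_{\cK'}(Z)\ge c_0d .
\end{equation}
For $x\in\cK$, the density of $(x+X)/2$ is at most $2^d$ times that of $X$. Hence $\EB|\ip vX|^d\ge4^{-d}|\ip vx|^d$ for all $v$, and Lemma~\ref{lem:milman} gives $w(\cK)\le Cd\log^2(2d)$.

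Set
\[
\sigma=\frac{c_1}{d\log^2(2d)\sqrt{\log(2N)}},\qquad \tau=\min\Big\{1,\frac{c_0}4\sqrt{\frac dN}\Big\},\qquad E=\Big\{z:\sigma h_{\cK-\cK}(z)\le\frac12\Big\}.
\]
The Gaussian mean and the Lipschitz constant of $h_{\cK-\cK}$ are at most $Cw(\cK)$. By Gaussian concentration, a sufficiently small absolute constant $c_1$ ensures that
\begin{equation}\label{eq:trunc}
\Pr(Z\notin E)\le\frac{(c_0/16)^2}{N+1} .
\end{equation}
Write $[z]=z$ for $z\in E$, and $[z]=0$ otherwise. Let $\Theta,Z_1,Z_2,\dots$ be independent standard Gaussian vectors, and define
\[
f_i(x)=\frac12+\frac14\Big(\sigma\ip{\tau[\Theta]+[Z_i]}x+\min_{x'\in\cK'}\norm{x-x'}_\cK\Big).
\]
The vector $\sigma(\tau[\Theta]+[Z_i])$ lies in $(\cK-\cK)^\circ$, and $0\in\cK'$. Thus $f_i$ satisfies both assumptions. Given $\Theta$, these functions are independent and identically distributed. Since $E$ is symmetric, their mean $F$ is obtained by deleting $[Z_i]$.

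Replacing the output by a $\norm\cdot_\cK$-nearest point of $\cK'$ cannot increase $F$. So assume that $\hat x\in\cK'$. The error is then at least
\begin{equation}\label{eq:error}
\frac{\sigma\tau}4\Big(\ip{[\Theta]}{\hat x}+h_{\cK'}(-[\Theta])\Big)\ge0 .
\end{equation}

First run the algorithm with the truncations removed. Extend it arbitrarily to these inputs, keeping at most $N$ queries and an output in $\cK'$. A query $(i,x)$ reveals $\ip{\tau\Theta+Z_i}x$. Subtract from $x$ its projection onto the span of the earlier queries to sample $i$. If nothing remains, the query gives no information. Otherwise it is equivalent to observing $\tau\ip\Theta a+\xi$, where $a$ is a known unit vector and $\xi$ is standard normal and independent of $\Theta$ and the past.

The final posterior of $\Theta$ is therefore Gaussian, with covariance
\[
\Big(I+\tau^2\sum aa^\top\Big)^{-1}\succeq I-\tau^2\sum aa^\top ,
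\]
where the sum has at most $N$ terms. Its mean $\bar\Theta$ consequently satisfies $\EB\norm{\bar\Theta}^2\le\tau^2N$. Let $U=\ip\Theta{\hat x}+h_{\cK'}(-\Theta)$. By~\eqref{eq:round} and $\norm{\hat x}\le2\sqrt d$,
\[
\EB U\ge c_0d-2\tau\sqrt{dN}\ge c_0d/2,\qquad \EB U^2\le16d^2 .
\]

The runs with and without truncation agree unless $\Theta$, or one of the at most $N$ queried vectors $Z_i$, lies outside $E$. Each $Z_i$ is independent of the past when it is first queried. By~\eqref{eq:trunc}, this exceptional event has probability at most $(c_0/16)^2$. By Cauchy--Schwarz, it contributes at most $c_0d/4$ to $\EB U$. Thus~\eqref{eq:error} has expectation at least $\sigma\tau c_0d/16\ge\varepsilon_N$. Fixing a suitable $\Theta$ proves (i).

For (ii), apply~\eqref{eq:batch} to the distribution supplied by (i), with $x$ a minimizer of $F$. This gives expected regret at least $T\varepsilon_N$. Next take $\ell_t(x)=-\epsilon_t\ip{b_t}x$, with $b_t$ as in the definition of $V_T$. Every learner has expected loss zero, so its expected regret against the hindsight minimizer is $\EB h_\cK(\sum_t\epsilon_tb_t)$. This exceeds $V_T/2$ for a suitable choice of the $b_t$. The calculation is valid even if each loss is fully revealed after its round, so we may also add constants that bring the losses into $[0,1]$. In both constructions the losses are generated independently of the learner. Averaging yields a deterministic sequence and a comparator with the claimed regret.
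\end{proof}

\section{Conclusion}

When evaluations are counted in total, the minimax regret for Lipschitz losses is the full-information rate plus $T\min\{1,\sqrt{d/N}\}$, up to logarithms, on every convex body. Bounded convex functions can be minimized on any such body with $\widetilde O(d/\varepsilon^2)$ values. The nearly linear dimension dependence of Euclidean two-point methods thus extends to all geometries. The proof matches the accuracy of each level of gradient recovery to the Bregman ball in which the corresponding update is measured.

Some questions are not answered here. The algorithm occasionally uses a large batch, so the upper bounds do not apply under a fixed cap per round. Against an adaptive adversary, they concern a fixed comparator and not the realized hindsight minimizer. Finally, the recovery procedure searches exponentially large nets, and we have not given a polynomial-time implementation.

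\appendix

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}[Sudakov and dual Sudakov inequalities; {\cite[Section~3.3]{lt}}]\label{lem:sudakov}
Let $S\subset\RB^d$ be bounded and let $m\ge1$ be an integer. Then $S$ is covered by $2^m$ Euclidean balls of radius $Cw(S)/\sqrt m$. Also, the Euclidean unit ball is covered by $2^m$ balls of radius $Cw(S)/\sqrt m$ in the seminorm $\sup_{v\in S}|\ip\cdot v|$.
\end{lemma}

\begin{lemma}[E.~Milman~\cite{milman}]\label{lem:milman}
If $Y$ is isotropic and log-concave in $\RB^d$, then
\[
\EB_Z\big(\EB_Y|\ip ZY|^d\big)^{1/d}\le Cd\log^2(2d).
\]
\end{lemma}
This is the case $p=d$ of the mean-width estimate for $L_p$-centroid bodies, written with a Gaussian average in place of a spherical one.

\begin{lemma}[Urysohn's inequality; Klartag and Lehec~\cite{kl}]\label{lem:volume}
Every convex body $S\subset\RB^d$ satisfies $\EB h_S(Z)\ge c\,d\,\vol(S)^{1/d}$. If the uniform distribution on $S$ is isotropic, then $\vol(S)^{1/d}\ge c$.
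\end{lemma}

\begin{lemma}[Klartag~\cite{klartag}]\label{lem:poincare}
If $Y$ is log-concave in $\RB^d$ with covariance $A$, then every smooth $f$ satisfies
\[
\operatorname{Var}f(Y)\le C\log(2d)\,\norm A_{\rm op}\,\EB\norm{\nabla f(Y)}^2 .
\]
\end{lemma}

The following comparison is due to Bizeul and Klartag~\cite{bk}. We need it without any symmetry assumption, so we include its proof by stochastic localization.

\begin{lemma}\label{lem:compare}
If $Y$ is isotropic and log-concave in $\RB^d$, and $S$ is a finite set containing $0$, then $\EB h_S(Z)\le C\log(2d)\,\EB h_S(Y)$.
\end{lemma}
\begin{proof}
Stochastic localization~\cite{eldan,lv} provides a Brownian motion $W_t$ and a filtration under which the conditional law $\mu_t$ of $Y$ is log-concave. Its mean $a_t$ and covariance $A_t$ satisfy $a_0=0$, $A_0=I$, and
\[
da_t=A_t\,dW_t,\qquad dA_t=\sum_iH_{t,i}\,dW_{t,i}-A_t^2\,dt,\qquad H_{t,i}=\int(y-a_t)_i\,(y-a_t)(y-a_t)^\top d\mu_t .
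\]
For a unit vector $v$, put $H=\sum_iv_iH_{t,i}$. Symmetry of third moments gives $\sum_i\norm{H_{t,i}v}^2=\norm H_F^2$. By Cauchy--Schwarz and Lemma~\ref{lem:poincare},
\[
\norm H_F^2=\operatorname{Cov}_{\mu_t}\big(\ip v{y-a_t},\,(y-a_t)^\top H(y-a_t)\big)\le C\sqrt{\log(2d)}\,\norm{A_t}_{\rm op}^{3/2}\norm H_F .
\]
Let $\tau$ be the first time that $\norm{A_t-I}_{\rm op}=1/2$. Before $\tau$, we thus have $\sum_iH_{t,i}^2\preceq\sigma^2I$ with $\sigma^2=C\log(2d)$.

Let $M_t$ be the martingale part of $A_{t\wedge\tau}-I$. For symmetric matrices, the second derivative of $\tr e^M$ in direction $H$ is at most $\tr(e^MH^2)$. It\^o's formula therefore gives $\EB\tr e^{\lambda M_t}\le d\,e^{\lambda^2\sigma^2t/2}$ for all real $\lambda$. For $t\le1/9$, the drift of $A_{t\wedge\tau}$ has norm at most $1/4$. Hence
\[
\Pr(\tau\le t)\le\Pr(\norm{M_t}_{\rm op}\ge1/4)\le2d\,e^{-1/(32\sigma^2t)} .
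\]
Fix $t=c/\log^2(2d)$, with $c$ so small that this probability is at most $1/(400d)$.

Put $P_s=\int_0^sA_{r\wedge\tau}\,dW_r$ and $f(s,y)=\EB h_S(y+\frac12\sqrt{t-s}\,Z)$. The function $f$ is convex in $y$, and $A_{s\wedge\tau}^2\succeq I/4$. So $f(s,P_s)$ has nonnegative drift $\frac12\tr((A_{s\wedge\tau}^2-I/4)\nabla^2f)$. It follows that
\[
\EB h_S(P_t)\ge\tfrac12\sqrt t\;\EB h_S(Z).
\]
By It\^o's isometry, $\EB\norm{P_t-a_{t\wedge\tau}}\le\frac32(t\,d\Pr(\tau\le t))^{1/2}\le\frac3{40}\sqrt t$. Since $0\in S$, the Lipschitz constant of $h_S$ is at most $\sqrt{2\pi}\,\EB h_S(Z)$. Jensen's inequality now gives
\[
\EB h_S(Y)\ge\EB h_S(a_{t\wedge\tau})\ge\Big(\frac12-\frac{3\sqrt{2\pi}}{40}\Big)\sqrt t\;\EB h_S(Z)\ge\frac{\sqrt t}4\,\EB h_S(Z).\qedhere
\]
\end{proof}

\section{Proofs Related to the Finite Differences and the Regularizer}\label{app:components}

\begin{proof}[Proof of Lemma~\ref{lem:fd}]
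Choose $r>0$ so that the ball of radius $2r$ around $x$ lies in $\cK$. Every admissible loss is $H$-Lipschitz on the ball of radius $r$ around $x$, where $H=1/r$. Let $M$ be the $\ell_1$-diameter of $\cK$. Choose $\alpha>0$ with $2H\alpha\sqrt d\le\zeta/2$. Let $z$ be uniform on $x+[-\alpha,\alpha]^d$, and let $0<\beta\le\alpha$. Every $y$ with $\norm{y-z}_1\le\beta$ is within $2\alpha\sqrt d\le r$ of $x$. This proves the first assertion.

Define
\[
\omega=\frac1\beta\sum_{i=1}^d\big(\ell(z+\beta e_i)+\ell(z-\beta e_i)-2\ell(z)\big)\ge0 .
\]
For an $H$-Lipschitz function $f$ of one variable, the integral of $f(a+\beta)+f(a-\beta)-2f(a)$ over $[-\alpha,\alpha]$ equals
\[
\int_0^\beta\big(f(\alpha+a)-f(\alpha+a-\beta)\big)\,da-\int_0^\beta\big(f(-\alpha+a)-f(-\alpha+a-\beta)\big)\,da\le2H\beta^2 .
\]
Thus $\EB\omega\le dH\beta/\alpha$. By Markov's inequality, we can choose $\beta$, independently of $\ell$, so that $\omega\le\zeta/(2+2M)$ with probability at least $1-\delta'$. Assume this event.

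The loss is almost surely differentiable at $z$. The function $u\mapsto\ell(z+\beta u)-\ell(z)-\beta\ip{\nabla\ell(z)}u$ is convex and nonnegative. It is at most $\beta\omega$ at each $\pm e_i$, and hence on the unit $\ell_1$ ball. Therefore
\[
0\le D(v)-\ip{\nabla\ell(z)}v\le\omega\norm v_1 .
\]
In particular, $\norm{g-\nabla\ell(z)}_\infty\le\omega$, and $|D(v)-\ip gv|\le2\omega\norm v_1\le\zeta\norm v_1$. For $y\in\cK$,
\[
\ell(x)-\ell(y)\le H\norm{x-z}+\ip{\nabla\ell(z)}{z-y}\le\ip g{x-y}+2H\alpha\sqrt d+\omega M\le\ip g{x-y}+\zeta .
\]
Under Assumption~\ref{ass:b}, this gives $\ip g{y-x}\le2$ for all $y\in\cK$, so $g\in2\cG_x$. Under Assumption~\ref{ass:l}, both $\nabla\ell(z)$ and $g-\nabla\ell(z)$ lie in $(\cK-\cK)^\circ$, the latter because $\omega M\le1$. Again $g\in2\cG_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
For $0\le k\le T$, put $\Phi_k(\theta)=\sup\EB h_\cK(\theta+\sum_{i\le k}\epsilon_ib_i)$, with the supremum as in the definition of $V_T$. These functions are convex and satisfy $h_\cK\le\Phi_k\le h_\cK+V_T$. For $b\in(\cK-\cK)^\circ$, choosing $b$ as the first step shows that
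\[
\Phi_k(\theta+b)+\Phi_k(\theta-b)\le2\Phi_{k+1}(\theta).
\]
Let $\Phi=\frac1T\sum_{k<T}\Phi_k$. Averaging the last inequality over $k<T$ gives
\[
\Phi(\theta+b)+\Phi(\theta-b)\le2\Phi(\theta)+2V_T/T .
\]

The conjugate $\Phi^*$ has domain $\cK$ and takes values in $[-V_T,0]$ there. If $\theta\in\partial\Phi^*(x)$, then $x\in\partial\Phi(\theta)$, so $\Phi(\theta+b)\ge\Phi(\theta)+\ip bx$. Consequently, $\Phi(\theta-b)\le\Phi(\theta)-\ip bx+2V_T/T$. Using $\Phi(\theta)+\Phi^*(x)=\ip\theta x$, we obtain
\[
\Phi^*(y)\ge\ip{\theta-b}y-\Phi(\theta-b)\ge\Phi^*(x)+\ip{\theta-b}{y-x}-2V_T/T .
\]
The function $\phi=2\Phi^*$ has the required properties.
\end{proof}

\end{document}
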